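\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\flip}{\mathcal{P}_{\mathrm{FLIP}}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\be}{\mathbf{e}}

\title{Privacy from Accuracy: A Short Analysis of\\
Shuffled Histograms with Fake Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheu and Zhilyaev proved that flipping bits and adding fake users yields a
private, accurate and robust histogram protocol in the shuffle model, with as
few as two messages per user. We give a short proof of their theorem. When one
real message is shuffled with the fake ones, its likelihood ratio against an
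all-fake execution is exactly one plus the analyzer's count estimate divided by
the variance of that estimate. The tail bound that proves accuracy therefore
proves privacy as well. The argument also improves the constants and removes the
lower bound on the number of fake users.
\end{abstract}

\section{Introduction}

A histogram records how often each of $d$ values occurs among $n$ users. Its
cost under differential privacy \cite{DMNS06} depends on whom the users trust.
With a trusted curator, the maximum error can decay like $1/n$ \cite{BNS16}. If
every report must be private on its own, it decays only like $1/\sqrt n$
\cite{BS15}. In the \emph{shuffle model} \cite{Prochlo,CSUZZ19}, the users rely
only on a service that puts their messages in random order.

Cheu \& Zhilyaev \cite{CZ} obtain the $1/n$ rate in this model with two messages
per user. Each user sends a one-hot encoding of their value together with
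$k\ge1$ all-zero strings, after flipping every bit with probability $q$. The
all-zero strings act as \emph{fake users}. The accuracy of this protocol comes
from a routine tail bound on the column sums of the messages. Its privacy proof
is much longer: a chain of reductions leads to a multinomial distribution, which
then needs its own analysis. This suggests a question.
\begin{quote}
\emph{Does the privacy of the protocol require any probabilistic estimate beyond
the one that proves its accuracy?}
\end{quote}

\subsection{Our Contributions}

We show that it does not, and so obtain a short proof of the main theorem of
\cite{CZ}.

\begin{thm}[Informal; Theorem 1.1 of \cite{CZ}]\label{thm:informal}
Let $\eps=O(1)$, $\delta<1/100$ and
$n=\Omega(\log d+\frac1{\eps^2}\log\frac1\delta)$. For every integer $k\ge1$,
some $(\eps,\delta)$-shuffle private protocol for $d$-bin histograms satisfies
the following, where $f(k)$ decreases to $1$ as $k$ grows.
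\begin{enumerate}[i.]
\item Every user sends $k+1$ messages of $d$ bits each.
\item With probability at least $9/10$, all estimates have error
$f(k)\cdot O\bigl(\frac{\log d}{n}+\frac1{\eps n}
\sqrt{\log d\,\log\frac1\delta}\bigr)$.
\item A coalition of $m$ corrupt users moves an estimate by at most
$\frac mn(k+1)f(k)$.
\end{enumerate}
\end{thm}

Our formal statement is Theorem~\ref{thm:main}. It concerns the same protocol
and implies the explicit version in \cite[Theorem 3.4]{CZ} for every $\eps>0$.
It is also slightly stronger: it has no lower bound on $nk$, the factor $f(k)$
disappears from the error, and the constant $264/5$ becomes $20(1+1/k)$.

\paragraph{Techniques}
As in \cite{CZ}, it is enough to hide one real message among the fake ones. Let
$P_j$ be the distribution of these shuffled messages when the real user holds
$j$, and let $P_0$ be their distribution when that user is fake too. Let $Z_j$
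be the analyzer's unbiased estimate of the count of $j$, computed from these
messages, and let $V$ be its variance. A two-line calculation gives
\[
\frac{P_j}{P_0}=1+\frac{Z_j}{V}.
\]
The true count is $0$ or $1$, so accuracy says that
$|Z_j|=O(\sqrt{V\log(1/\delta)})$ except with probability $\delta/2$. Once $V$
is a large enough multiple of $\eps^{-2}\log(1/\delta)$, both $P_a/P_0$ and
$P_b/P_0$ are close to $1$ for any two given values $a,b$. Hence so is
$P_a/P_b$, which is what privacy asks.

\subsection{Related Work}

The protocol is due to Cheu \& Zhilyaev \cite{CZ} and builds on randomized
response \cite{Warner,RAPPOR}. We keep their reduction to one real user, their
robustness argument, and their use of a Chernoff-type bound for accuracy; all
three are proved below. We replace the rest of their privacy proof, which reduces
to $d=2$, passes to the counts of the four two-bit strings, shows that two
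dependent counts concentrate, and bounds a ratio of multinomial probabilities. A
short version of their paper, included in its arXiv source files, sketches
another route without explicit constants. It conditions on the number of fake
messages equal to $01$ or $10$ and then cites the privacy of the binomial
mechanism.

Wang et al.\ \cite{Wang} treat multi-message protocols, including this one, by
extending the clone reduction of Feldman, McMillan, and Talwar \cite{FMT}. They
aim at general and numerically tight bounds, which we do not attempt.

The closest work in method is that of Balle, Bell, Gasc\'on, and Nissim
\cite{BBGN}. For randomized response on a finite domain, they express the
likelihood ratio as a ratio of two counts and apply Chernoff bounds. Their general
analysis rests on the fact that hiding one message among i.i.d.\ messages
\emph{averages} the single-message likelihood ratios. We use this fact too. It
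also appears in Girgis et al.\ \cite{Girgis} and in Shvets
\cite[Lemma 4.1]{Shvets}. Luo, Wang, and Yi \cite{LWY} compare with a noise-only
execution to analyze a different histogram protocol, and Takagi \& Liew
\cite{TL} describe shuffle privacy asymptotically through a variance of
likelihood ratios. In statistics, a likelihood ratio that is affine in an
estimator is the equality case of the Hammersley--Chapman--Robbins bound
\cite{CR}.

What we add is the observation that, in this protocol, the averaged ratio is an
affine function of the analyzer's own statistic. Privacy then needs no auxiliary
mechanism and no second tail bound. Table~\ref{tab:compare} compares the
approaches.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Source & Object analyzed for privacy & Needed beyond the accuracy bound\\ \hline
\cite{CZ} & Four-cell multinomial & Nested Chernoff bounds, ratio estimate\\
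\cite{CZ}, sketch & Binomial with random length & Chernoff bound, binomial mechanism\\
\cite{Wang} & Pair of clone counts & Clone reduction, binomial tail bounds\\
\cite{BBGN}, general method & Positive part of an i.i.d.\ sum & Hoeffding or Bennett bound\\
This work & The analyzer's estimates & Identity \eqref{eq:identity}\\ \hline
\end{tabular}
\caption{Ways to show that one message is hidden among input-independent ones.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

\subsection{Differential Privacy}

Two datasets of $n$ rows are \emph{neighbors} if they agree outside one row.

\begin{defn}[Differential Privacy \cite{DMNS06}]
An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output
distributions $P,P'$ on any two neighbors satisfy
\begin{equation}\label{eq:dp}
P(E)\le e^\eps P'(E)+\delta\qquad\text{for every event }E.
\end{equation}
\end{defn}

\begin{fact}[Post-processing]\label{fact:post}
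If $P,P'$ satisfy \eqref{eq:dp}, so do their images under a common randomized
map.
\end{fact}

To see this, fix the randomness of the map, apply \eqref{eq:dp} to the preimage
of the event, and average.

\subsection{Shuffle Model}

\begin{defn}[Shuffle Privacy \cite{Prochlo,CSUZZ19}]
In a shuffle protocol, each user independently applies a \emph{randomizer} to
their row to produce messages. A \emph{shuffler} permutes all messages uniformly
at random and passes them to an \emph{analyzer}. The protocol is
\emph{$(\eps,\delta)$-shuffle private} if the map from the dataset to the
shuffler's output is $(\eps,\delta)$-differentially private.
\end{defn}

\subsection{Notation for Histograms}

A value $j\in[d]$ is encoded by the string $\be_j\in\{0,1\}^d$ whose only $1$ is
in position $j$. A dataset is a tuple $\vec x=(x_1,\dots,x_n)$ of such strings,
and $\hist(\vec x)=\frac1n\sum_i x_i$. We view a list of $d$-bit messages as the
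rows of a binary matrix. Given $\eps>0$, we write
\[
\tau=\frac{e^\eps-1}{e^\eps+1}\in(0,1),
\qquad\text{so that}\qquad 1+\tau=e^\eps(1-\tau).
\]

\section{The Histogram Protocol}

The protocol $\flip$ of \cite{CZ} has two parameters, an integer $k\ge1$ and a
probability $q\in(0,1/2)$. Let $\cR_q(x)$ be the result of flipping each bit of
$x\in\{0,1\}^d$ independently with probability $q$. For a binary matrix $Y$ with
$d$ columns and any number of rows, define the de-biased column sums
\[
Z_j(Y)=\sum_i\frac{Y_{ij}-q}{1-2q}.
\]
They do not depend on the order of the rows.
\begin{description}
\item[Randomizer.] On input $x$, send one sample of $\cR_q(x)$ (the \emph{real}
message) and $k$ samples of $\cR_q(0^d)$ (the \emph{fake} messages), all
independent.
\item[Analyzer.] Given the matrix $Y$ of all $n(k+1)$ messages, report
$z_j=Z_j(Y)/n$ for each $j\in[d]$.
\end{description}

We measure the noise by the variance of one de-biased bit,
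\begin{equation}\label{eq:v}
v=\frac{q(1-q)}{(1-2q)^2},
\qquad\text{which satisfies}\qquad \sqrt{1+4v}=\frac1{1-2q}.
\end{equation}
Every $v>0$ arises from exactly one $q\in(0,1/2)$. The analysis consists of a
tail bound and a privacy statement deduced from it.

\begin{clm}\label{clm:accuracy}
Let $x_1,\dots,x_N\in\{0,1\}^d$, and let $Y$ have independent rows
$\cR_q(x_1),\dots,\cR_q(x_N)$. If $\beta\in(0,1)$ and $Nv\ge\ln\frac2\beta$,
then for every $j\in[d]$,
\[
\Pr\Bigl[\,\bigl|Z_j(Y)-\textstyle\sum_i x_{ij}\bigr|
\ge2\sqrt{Nv\ln\tfrac2\beta}\,\Bigr]\le\beta .
\]
\end{clm}

\begin{clm}\label{clm:privacy}
Let $\eps>0$ and $0<\delta\le1/2$. If $nkv\ge\frac5{\tau^2}\ln\frac4\delta$,
then $\flip$ is $(\eps,\delta)$-shuffle private.
\end{clm}

The proofs are in Sections~\ref{sec:accuracy} and~\ref{sec:privacy}. The theorem
comes from taking the smallest $v$ that meets both hypotheses.

\begin{thm}\label{thm:main}
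Let $\eps>0$ and $0<\delta\le1/2$, and let $n,d,k$ be positive integers. Choose
$q$ so that
\[
v=v_k:=\max\left(\frac{5\ln(4/\delta)}{\tau^2nk},\ \frac{\ln 20d}{n(k+1)}\right),
\]
and put $f(k)=\sqrt{1+4v_k}$, which decreases to $1$ as $k\to\infty$. Then:
\begin{enumerate}[a.]
\item $\flip$ is $(\eps,\delta)$-shuffle private.
\item On every dataset $\vec x$, with probability at least $9/10$,
\[
\|\vec z-\hist(\vec x)\|_\infty<
\max\left(\frac1{\tau n}\sqrt{20\Bigl(1+\frac1k\Bigr)\ln\frac4\delta\,\ln20d},\
\frac2n\ln20d\right).
\]
\item If $m$ corrupt users each replace their $k+1$ messages by arbitrary
$d$-bit strings, every $z_j$ changes by at most $\frac mn(k+1)f(k)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part \emph{a} is Claim~\ref{clm:privacy}. For Part \emph{b}, apply
Claim~\ref{clm:accuracy} to all $N=n(k+1)$ messages with $\beta=1/(10d)$, and
take a union bound over the $d$ columns. With probability at least $9/10$, every
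error is below $\frac2n\sqrt{n(k+1)v_k\ln20d}$, which equals the stated bound.
Part \emph{c} is proved in Section~\ref{sec:robustness}.
\end{proof}

\paragraph{Recovering the original statements.}
Theorem~\ref{thm:informal} follows because $1/\tau\le1+2/\eps$. Its assumption
on $n$ serves only to make $f(k)=1+O(1/k)$. Theorem 3.4 of \cite{CZ} asserts,
for $\delta<1/100$ and $k$ above a threshold, that some $q$ gives privacy and
maximum error below
\[
\max\left(\frac1{\tau n}\sqrt{\frac{264}5\ln\frac4\delta\,\ln20d},\
\frac2n\ln20d\right)
\]
times a factor greater than $1$, with probability $9/10$. Parts \emph{a} and
\emph{b} imply this, since $20(1+1/k)\le40<264/5$.

The two claims also cover the particular $q$ chosen in \cite{CZ}. That choice
satisfies $nkq(1-q)\ge\frac{33}{5\tau^2}\ln\frac4\delta$ and
$n(k+1)q\ge\ln20d$. Because $v\ge q\ge q(1-q)$, it has $v\ge v_k$, so both
claims apply. By \eqref{eq:v}, our $f(k)$ is at most their factor $1/(1-2q)$.

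\subsection{Accuracy of $\flip$}\label{sec:accuracy}

This is the usual exponential-moment argument.

\begin{proof}[Proof of Claim~\ref{clm:accuracy}]
The error $Z_j(Y)-\sum_ix_{ij}$ is a sum of $N$ independent terms of the form
$X=\pm(\xi-q)/(1-2q)$, where $\xi\sim\mathrm{Ber}(q)$ indicates a flip and the
sign is $(-1)^{x_{ij}}$. Each term has mean $0$ and variance $v$. Moreover,
\[
\E\,e^{\lambda X}\le e^{\lambda^2v}\qquad\text{for }|\lambda|\le1 .
\]
For $q\le1/4$, this holds because $|X|\le3/2$ and $e^u\le1+u+u^2$ for
$|u|\le3/2$. For $q>1/4$, it follows from Hoeffding's lemma and
$q(1-q)>1/8$.\footnote{Hoeffding's lemma \cite{Hoeffding} states that
$\E\,e^{\lambda X}\le e^{\lambda^2\ell^2/8}$ when $X$ has mean zero and lies in
an interval of length $\ell$. Here $\ell=1/(1-2q)$. The bound on $e^u$ follows
from $\sum_{r\ge2}|u|^r/r!\le\frac{u^2}2\sum_{s\ge0}(|u|/3)^s\le u^2$.}

Put $L=\ln(2/\beta)$ and $\lambda=\sqrt{L/(Nv)}\le1$. By Markov's inequality,
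each of the two tails has probability at most
$\exp(\lambda^2Nv-2\lambda\sqrt{NvL})=e^{-L}=\beta/2$.
\end{proof}

\subsection{Privacy of $\flip$}\label{sec:privacy}

\begin{proof}[Proof of Claim~\ref{clm:privacy}]
Take neighboring datasets in which one user holds $\be_a$ and $\be_b$,
respectively. Put $N=nk+1$ and $V=Nv$. For $j\in[d]$, let $P_j$ be the
distribution of the $N\times d$ matrix obtained by shuffling $\cR_q(\be_j)$ with
$nk$ fake messages. Let $P_0$ be the distribution of $N$ independent fake
messages.

\medskip\noindent\textbf{Step One: keep one real user.}
On the two datasets, the shuffler's output can be generated from a sample of
$P_a$ or $P_b$ by the same map: append the real messages of the other $n-1$
users and shuffle again. By Fact~\ref{fact:post}, it suffices to prove
\eqref{eq:dp} for $P_a,P_b$.

\medskip\noindent\textbf{Step Two: compute the likelihood ratio.}
The strings $\be_j$ and $0^d$ differ only in bit $j$. So for every message $y$,
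\[
\frac{\Pr[\cR_q(\be_j)=y]}{\Pr[\cR_q(0^d)=y]}
=\left\{\begin{array}{ll}(1-q)/q&\text{if }y_j=1\\[2pt]
q/(1-q)&\text{if }y_j=0\end{array}\right\}
=1+\frac1v\cdot\frac{y_j-q}{1-2q}.
\]
Under $P_j$, the real message occupies a uniformly random row and the other rows
are independent fake messages. Averaging over that row gives, for every matrix
$Y$,
\begin{equation}\label{eq:identity}
\frac{P_j(Y)}{P_0(Y)}
=\frac1N\sum_{i=1}^N\left(1+\frac1v\cdot\frac{Y_{ij}-q}{1-2q}\right)
=1+\frac{Z_j(Y)}V .
\end{equation}

\medskip\noindent\textbf{Step Three: apply accuracy.}
Put $L=\ln(4/\delta)>2$. The hypothesis gives
$V\ge\tau V\ge\tau^2V\ge5L>10$. Under $P_a$, the true count in each column is
$0$ or $1$. Apply Claim~\ref{clm:accuracy} to columns $a$ and $b$ with
$\beta=\delta/2$. Outside a set $B$ of matrices with $P_a(B)\le\delta$,
\[
|Z_a(Y)|,\ |Z_b(Y)|\ \le\ 1+2\sqrt{VL}
\ \le\ \Bigl(\frac1{10}+\frac2{\sqrt5}\Bigr)\tau V\ \le\ \tau V .
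\]
For every $Y\notin B$, identity \eqref{eq:identity} now gives
\[
P_a(Y)\le(1+\tau)P_0(Y)=e^\eps(1-\tau)P_0(Y)\le e^\eps P_b(Y).
\]
Hence $P_a(E)\le P_a(E\setminus B)+\delta\le e^\eps P_b(E)+\delta$ for every
event $E$.
\end{proof}

\subsection{Robustness of $\flip$ to Manipulation}\label{sec:robustness}

The attack model is that of \cite{CZ}: a corrupt user controls the contents of
their $k+1$ messages, but not their number.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part c]
Fix the messages of an honest execution. Replacing one message changes each
column sum by at most $1$. By \eqref{eq:v}, it therefore changes each $z_j$ by
at most $\frac1{n(1-2q)}=f(k)/n$. The coalition replaces $m(k+1)$ messages.
\end{proof}

Since this holds for every outcome, the maximum error under attack is at most
the sum of the bounds in Parts \emph{b} and \emph{c}, with probability at least
$9/10$.

\begin{thebibliography}{99}\small

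\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
arXiv:1903.02837.

\bibitem{BS15} R.~Bassily and A.~Smith.
Local, private, efficient protocols for succinct histograms. In \emph{STOC},
2015.

\bibitem{Prochlo} A.~Bittau et al.
Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.

\bibitem{BNS16} M.~Bun, K.~Nissim, and U.~Stemmer.
Simultaneous private learning of multiple concepts. In \emph{ITCS}, 2016.

\bibitem{CR} D.~G. Chapman and H.~Robbins.
Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem{CSUZZ19} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem{CZ} A.~Cheu and M.~Zhilyaev.
Differentially private histograms in the shuffle model from fake users.
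In \emph{IEEE Symposium on Security and Privacy}, 2022.
Numbering follows arXiv:2104.02739.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{RAPPOR} \'U.~Erlingsson, V.~Pihur, and A.~Korolova.
RAPPOR: Randomized aggregatable privacy-preserving ordinal response.
In \emph{CCS}, 2014.

\bibitem{FMT} V.~Feldman, A.~McMillan, and K.~Talwar.
Hiding among the clones: A simple and nearly optimal analysis of privacy
amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem{Girgis} A.~M. Girgis, D.~Data, S.~Diggavi, A.~T. Suresh, and
P.~Kairouz. On the R\'enyi differential privacy of the shuffle model.
In \emph{CCS}, 2021.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

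\bibitem{LWY} Q.~Luo, Y.~Wang, and K.~Yi.
Frequency estimation in the shuffle model with almost a single message.
In \emph{CCS}, 2022. arXiv:2111.06833.

\bibitem{Shvets} A.~Shvets.
Fixed-composition shuffle asymptotics in the full-support Gaussian regime.
arXiv:2602.09029, 2026.

\bibitem{TL} S.~Takagi and S.~P. Liew.
Analysis of shuffling beyond pure local differential privacy.
arXiv:2601.19154, 2026.

\bibitem{Wang} S.~Wang, Y.~Peng, J.~Li, Z.~Wen, Z.~Li, S.~Yu, D.~Wang, and
W.~Yang. Privacy amplification via shuffling: Unified, simplified, and
tightened. arXiv:2304.05007, 2023.

\bibitem{Warner} S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 60, 1965.

\end{thebibliography}
\end{document}
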